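# Mixed-Precision Floating-Point Assignments Transfer from Inference to Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A precision assignment for training must give formats to both forward and backward tensors. We show that it is enough to solve the forward half of this problem. Suppose an assignment evaluates the loss to accuracy $\varepsilon$ near the current weights. We turn it, by an explicit rule, into an assignment under which backpropagation is accurate to the same tolerance and does not overflow. The result covers all polynomial networks, and all analytic networks that stay in range under complex perturbations. A tensor with $e$ exponent bits gains at most $e+2\log_2\lambda+5$ mantissa bits, where $\lambda$ is the degree or the logarithmic dynamic range of the loss. For analytic networks, neither coefficient can be improved. The analysis holds to all orders in the rounding errors, for worst-case and stochastic rounding. We also give an algorithm that uses polynomially many simulated runs to solve a worst-case form of the memory-accuracy tradeoff problem to within logarithmically many bits per entry. An asymptotically smaller gap is NP-hard to achieve.

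## 1 Introduction

Low-precision training stores weights, activations and their gradients in short floating-point formats (Micikevicius et al., 2018; Sun et al., 2019). Lee et al. (2023) treat the choice of a format for each tensor as an optimization problem. They prove that it is NP-hard and propose a heuristic. The heuristic groups each backward tensor with its forward tensor, and leaves backward overflows to dynamic loss scaling.

Two questions behind this approach have had no general answer. First, does the precision that suffices for the forward pass say anything about the precision that training needs? For operation counts the answer is classical: a gradient costs a constant multiple of the function (Baur and Strassen, 1983). For bits the situation is less clear, since automatic differentiation can be far less accurate than the program it differentiates (Hückelheim et al., 2023). Second, can one find an assignment that is provably close to Pareto-optimal without trying exponentially many?

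In this paper, we answer both questions in the standard model of rounding errors. Our main result is a version of the Baur–Strassen theorem for precision (§4.1). Suppose the forward pass computes the loss $L$ to accuracy $\varepsilon$ on the segment from $\theta-w$ to $\theta+w$. If a tensor has $e$ exponent bits and $m$ mantissa bits, give both it and its backward tensor
$$m+e+2\log_2\lambda+5$$
mantissa bits. Then the computed gradient $\hat g$ satisfies $|\langle\hat g-\nabla L(\theta),w\rangle|\le\varepsilon$.

For polynomial networks, $\lambda$ is the degree, and the only further assumption is that the forward pass does not overflow. For analytic networks, we assume that it also avoids singularities and overflow under complex perturbations. Then $\lambda$ is bounded in terms of the format of the loss, so the extra mantissa bits do not depend on width, depth or any condition number. For example, if inference on $N$ entries uses $b$-bit formats with $O(\log b)$ exponent bits, then $b+O(\log b+\log\log N)$ bits suffice for training.

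Our contributions are as follows.

- We prove the transfer theorem for worst-case and stochastic rounding. It also gives fixed exponent ranges for the backward tensors, so no dynamic loss scaling is needed.
- We show that each of the terms $e$ and $2\log_2\lambda$ is necessary.
- We give an algorithm for the memory-accuracy tradeoff that is within $\log_2(N\lambda)+8$ bits per entry of optimal, and show that this gap is tight up to a constant factor.

We review related work in §2. We then state the two problems and their lower bounds (§3), solve them (§4), and discuss limitations (§5). Complete proofs are in the appendices.

## 2 Related Work

**Low-precision training** has been analyzed mainly through linearized noise models or for particular architectures. Sakr and Shanbhag (2019) and Liu et al. (2022) allocate bits from per-tensor sensitivities, and Volkova et al. (2026) adapt the allocation during training. Wang and Mahoney (2026) derive scaling laws for the forward and backward mantissa lengths of SGD with stochastic rounding. We instead compare training with inference on the same network, without linearizing.

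**Automatic differentiation** has been linked to rounding errors since Linnainmaa (1976). The bound of Baur and Strassen (1983) and its nonsmooth extension (Bolte et al., 2023) count operations. The work closest to our main theorem is Griewank et al. (2012). They show that computed derivatives are exact for slightly perturbed elementary operations, and they also give a forward error analysis. Backward stability does not by itself bound the error of the gradient by that of the function, as Theorem 3.5 shows. Park et al. (2026) show how freely the values and computed gradients of floating-point networks can be prescribed. To our knowledge, no earlier result transfers an arbitrary accurate precision assignment from a program to its gradient.

**Floating-point tuning** uses heuristic search (Rubio-González et al., 2013), or optimizes a sufficient condition obtained by static analysis (Chiang et al., 2017; Adjé et al., 2021). Liu (2026) describes the accurate allocations of fixed-size polynomial programs by polyhedra, up to size-dependent constants. Our algorithm competes with every accurate assignment and has an explicit gap for computations of any size.

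**Complex analysis** has been used for numerical differentiation since Lyness and Moler (1967). Our tools are classical. Normalizing a weight on the circle by an outer function is standard in complex interpolation (Coifman et al., 1982). The convex function in §4.2 is a variant of the Ronkin function (Passare and Rullgård, 2004).

## 3 Problem

### 3.1 Background: Low-Precision Gradient Computation

**Formats.** The format $\mathsf{fp}(e,m,\nu)$ has $e\ge2$ exponent bits, $m$ mantissa bits, and smallest normal number $\nu$. Here $\nu$ is a power of two and plays the role of the exponent bias. There are subnormals but no infinities, so the largest number $\Omega$ satisfies
$$2^{2^e-2}\nu\le\Omega<2^{2^e-1}\nu .$$
Rounding fixes representable numbers and sends any other $z\in[-\Omega,\Omega]$ to one of its two neighbors. With $u=2^{-m}$, this gives $|\mathrm{rnd}(z)-z|\le u\max(|z|,\nu)$. *Stochastic rounding* chooses the neighbor with fresh randomness so that the mean is $z$.

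**Networks.** List the $N$ entries of all forward tensors in order of evaluation, with the loss last. Entry $k$ has format $\mathsf{fp}(e_k,m_k,\nu_k)$, with parameters $u_k$ and $\Omega_k$. We call this list of formats a *forward assignment* $\pi$. Assignments that are constant on each tensor are a special case, which our constructions preserve.

For master weights $\theta\in\mathbb R^P$, the forward pass is
$$z_k=\varphi_k(\theta,v_1,\dots,v_{k-1}),\qquad v_k=\mathrm{rnd}(z_k).$$
Rounded weights and inputs are entries whose $\varphi_k$ is a coordinate of $\theta$ or a constant. The backward pass, which has its own formats, is
$$a_N=1,\qquad a_k=\sum_{l>k}d_l\,\frac{\partial\varphi_l}{\partial v_k}\ \ (k<N),\qquad d_k=\mathrm{rnd}(a_k),\qquad \hat g=\sum_k d_k\nabla_\theta\varphi_k .$$
Derivatives are evaluated at the computed forward values. This is the model of Lee et al. (2023) on an arbitrary graph; as there, nothing is rounded inside an operator. We write $L(\theta)$ for the loss without rounding.

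We assume that each $\varphi_k$ is holomorphic on a convex open set $U_k$ and real at real points. Examples are matrix products, convolutions, $\exp$ and GELU (everywhere), $\tanh$, SiLU and softmax (on strips), and reciprocals, roots and logarithms (on a half-plane).

**Error model.** Following the standard model with underflow (Higham, 2002), a *run* replaces rounding by
$$v_k=(1+\delta_k)z_k+\alpha_k\nu_k .$$
Its errors are *bounded by $u$* if $|\delta_k|,|\alpha_k|\le u_k$ for all $k$. It is *defined* if every $\varphi_k$ is evaluated inside $U_k$, and *in range* if also $|z_k|\le\Omega_k$ for all $k$. Runs make sense for complex weights and errors.

Put $\omega_k(z)=(|z|^2+\nu_k^2)^{1/2}$. Any perturbation $x$ of $z$ can be written as
$$x=\delta z+\alpha\nu_k,\qquad \delta=\frac{x\bar z}{\omega_k(z)^2},\quad \alpha=\frac{x\nu_k}{\omega_k(z)^2},\qquad |\delta|,|\alpha|\le\frac{|x|}{\omega_k(z)}. \tag{1}$$
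In particular, a floating-point forward pass without overflow is a run with errors bounded by $u$.

We treat two modes together.

- In the *worst-case mode*, an *error process* is any deterministic choice of errors.
- In the *stochastic mode*, it is a sequence of random errors on a finite probability space with a filtration $(\mathcal F_k)$. The pair $(\delta_k,\alpha_k)$ is $\mathcal F_k$-measurable and has mean zero given $\mathcal F_{k-1}$ (cf. Connolly et al., 2021).

We write $\|X\|=(\mathbb E|X|^2)^{1/2}$, which is $|X|$ in the worst-case mode.

### 3.2 Precision Transfer and Memory-Accuracy Tradeoff

Fix $\theta,w\in\mathbb R^P$ and $\varepsilon>0$.

**Definition 3.1.** The assignment $\pi$ is *$\varepsilon$-accurate along $(\theta,w)$* if, for every real $t\in[-1,1]$ and every real error process bounded by $u$, the run at $\theta+tw$ satisfies $\|v_N-L(\theta+tw)\|\le\varepsilon$.

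**Definition 3.2.** Let $\lambda\ge1$ be a power of two. The assignment $\pi$ is *$\lambda$-regular along $(\theta,w)$* if one of the following holds.

- **(P)** The network is polynomial of degree at most $\lambda$. Every run at $\theta+tw$ with real $t\in[-1,1]$ and real errors bounded by $u$ is in range.
- **(A)** Every run at $\theta+tw$ with complex $|t|\le1$ and complex errors bounded by $u$ is in range, and $\lambda\ge\log_2(4\Omega_N/\varepsilon)$.

Degrees are formal. Coordinates of $\theta$ have degree 1, $\deg z_k$ is the largest total degree of a monomial of $\varphi_k$ given the degrees of its arguments, and $\deg v_k=\deg z_k+1$. The degree of the network is $\max_k\deg v_k$.

The range condition in (A) does not involve $\varepsilon$. If the exact run is strictly in range, it holds for all sufficiently short $w$ and long mantissas. Accuracy forces $\varepsilon\ge u_N\nu_N$, so in (A) any $\lambda\ge2^{e_N}+m_N+1$ is large enough.

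**Problem 3.3 (Precision transfer).** Given an $\varepsilon$-accurate forward assignment, choose formats for all $v_k$ and $d_k$ so that $\|\langle\hat g-\nabla L(\theta),w\rangle\|\le\varepsilon$.

The gradient should thus give the first-order change along $w$ as accurately as the forward pass gives the loss. In the worst-case mode, a solution for all $\|w\|_2\le r$ gives $\|\hat g-\nabla L(\theta)\|_2\le\varepsilon/r$.

The second problem concerns any computation of the form in §3.1, with $w=0$ and in the worst-case mode. It may be a whole SGD run followed by a validation loss, since backward operators and weight updates are again holomorphic. The entries are partitioned into $n$ tensors, and tensor $i$ holds a fraction $f_i$ of the stored entries. The assignment $\pi+s$ adds $s_i$ mantissa bits to tensor $i$, at $\mathrm{cost}(s)=\sum_i f_is_i$ bits per entry.

**Problem 3.4 (Memory-accuracy tradeoff).** Given a base assignment $\pi$ and an integer $B\ge1$, minimize $\mathrm{cost}(s)$ over $s\in\{0,\dots,B\}^n$ such that $\pi+s$ is $\varepsilon$-accurate.

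This differs from the problem of Lee et al. (2023) in two ways. It allows any mantissa length, and it asks for closeness to the exact outcome under all admissible errors.

### 3.3 Lower Bounds for the Problems

Backpropagation can require more bits than inference, for two separate reasons.

**Theorem 3.5.** *Let $m\ge2$, and consider gradient computations in which nothing overflows or underflows. There are networks with worst-case $\varepsilon$-accurate assignments that satisfy (A), use $m$ mantissa bits throughout, and have the following properties.*

1. *For any $e\ge4$, there is one with at most $e$ exponent bits and $\lambda\le2m$ for which Problem 3.3 requires $m+e-11$ mantissa bits in both a forward and a backward entry.*
2. *For any power of two $\lambda\ge256$, there is one for which Problem 3.3 requires $m+2\log_2\lambda-12$ mantissa bits in an entry with $e_k=2$.*

*Proof sketch.* The first network multiplies $e^{K\theta}$ by $e^{-K\theta}$, with $K$ proportional to $2^e$. Its gradient is a difference of two terms of size $K$. The second network contains a bounded oscillation of frequency proportional to $\lambda$. See Appendix A.1. ∎

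The second network stays bounded and accurate on real runs however large its frequency is. So real accuracy alone implies no bound, and some regularity assumption is needed.

**Theorem 3.6.** *There is a constant $c_0>0$ for which the following is NP-hard, even under (P). Given an instance of Problem 3.4 and a budget $C$, distinguish the case where some feasible $s$ has cost at most $C$ from the case where every accurate $s\in\mathbb N^n$ has cost above $C+c_0\log_2(N\lambda)$.*

*Proof sketch.* We reduce from vertex cover. Each edge contributes a product of two saturated rounding errors, which is small only if one endpoint has high precision. See Appendix A.2. ∎

## 4 Algorithm

### 4.1 Precision Transfer for Computing Gradients

**Algorithm 1.** The inputs are $\pi$, $\varepsilon$, $\lambda$ and $p\in(0,1]$. Let $\kappa_k=e_k$ under (A), and $\kappa_k=\min(e_k,\log_2\lambda+2)$ under (P). For each entry $k$:

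1. Set $m_k'=m_k+\kappa_k+2\log_2\lambda+5$.
2. Set $e_k^*=\lceil\log_2(2^{e_k}+\log_2(N/p)+4)\rceil$.
3. Let $\nu_k^*$ be the largest power of two not exceeding $2^{m_k'}\varepsilon/(8\lambda N\Omega_k)$.
4. Store $v_k$ in $\mathsf{fp}(e_k,m_k',\nu_k)$ and $d_k$ in $\mathsf{fp}(e_k^*,m_k',\nu_k^*)$.

The rule does not inspect the operators, the data or the weights. The backward range is a rescaled and slightly widened reciprocal of the forward range. It needs only one more exponent bit when $16N/p\le2^{2^{e_k}}$.

**Theorem 4.1 (Transfer).** *Let $\pi$ be $\lambda$-regular and $\varepsilon$-accurate along $(\theta,w)$, and compute $\hat g$ at $\theta$ with the formats of Algorithm 1.*

1. *In the worst-case mode, take $p=1$. For every choice of roundings, nothing overflows and*
$$|\langle\hat g-\nabla L(\theta),w\rangle|\le\varepsilon .$$
2. *In the stochastic mode, use stochastic rounding. Let $\tilde g$ be the gradient computed when the backward formats are extended to have no largest number. Then*
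$$\|\langle\tilde g-\nabla L(\theta),w\rangle\|\le\varepsilon .$$
*With probability at least $1-p$, nothing overflows and $\hat g=\tilde g$.*

*Proof sketch.* We first extend accuracy from the real segment to a small complex disc. We then seek holomorphic functions $V_k(t)$ with two properties. Their values and derivatives at $0$ should reproduce the rounded computation. On the boundary circle, they should form a run with admissible errors. Cauchy's estimate then bounds the gradient error by the forward error.

Let $Z_k(t)$ be the value of entry $k$ before rounding. The obvious choice makes $V_k$ an affine function of $Z_k$. It fails because the admissible error shrinks wherever $Z_k(t)$ is small, by a factor as large as $\Omega_k/\nu_k$. Compensating for this would cost $2^{e_k}$ bits.

We instead make the error a linear multiple of the zero-free function whose modulus on the circle equals the admissible error. The price is the logarithmic derivative of this function at $0$. That is $O(\log(\Omega_k/\nu_k))$, which costs $e_k$ bits. Each entry pays only for itself, so nothing accumulates across the network. See Appendix B.1. ∎

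Under (P), all hypotheses concern real runs, and at most $3\log_2\lambda+7$ mantissa bits are added. In particular, for an arithmetic circuit of size $N$ and degree polynomial in $N$, any accurate gate-by-gate assignment yields an accurate gradient with $O(\log N)$ more bits per gate.

The standard analysis of biased SGD (Ajalloeian and Stich, 2020) now gives a guarantee for training.

**Corollary 4.2.** *Let the expected loss $F$ be $S$-smooth, let $\Delta=F(\theta_0)-\inf F$, and let the exact minibatch gradients be unbiased with variance at most $\sigma^2$. Suppose the hypotheses of Theorem 4.1 hold for every minibatch, every iterate and every $\|w\|_2\le r$. Then SGD with exact master weights and step size $h\le1/S$ satisfies*
$$\frac1T\sum_{i<T}\mathbb E\|\nabla F(\theta_i)\|_2^2\le\frac{2\Delta}{hT}+hS(\sigma+\sigma')^2+\frac{\varepsilon^2}{r^2}.$$
*In the worst-case mode, $\sigma'=\varepsilon/r$. In the stochastic mode, $\sigma'=\sqrt P\,\varepsilon/r$ and the bound is for SGD driven by $\tilde g$, which the actual training follows with probability at least $1-Tp$.*

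### 4.2 Convex Search for Saving Memory

For $s\in[0,\infty)^n$, let $r_k(s)=u_k2^{-s_i}/(2\lambda)$, where $i$ is the tensor containing entry $k$. A *probe at $s$* draws all $\delta_k$ and $\alpha_k$ independently and uniformly from the complex circles of radius $r_k(s)$. It simulates that run and returns
$$\ell=\max\Big(0,\ \ln\frac{|v_N-L(\theta)|}{2\varepsilon}\Big).$$
Put $\Lambda=\max(1,\ln(3\Omega_N/\varepsilon))$.

**Algorithm 2.** The input is an instance of Problem 3.4 and a budget $C$. Let $\mathcal K=\{s\in[0,B]^n:\mathrm{cost}(s)\le C\}$ and $Q=\lceil(40nB\Lambda)^2\rceil$. Starting from $s=0$, repeat the following $Q$ times.

1. Draw $y$ uniformly from $[0,1]^n$.
2. For each $i$, probe at $s+y$ twice, once with $y_i$ replaced by $1$ and once with $y_i$ replaced by $0$. Let $G_i$ be the first result minus the second.
3. Replace $s$ by the projection of $s-BG/(\Lambda\sqrt Q)$ onto $\mathcal K$.

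Let $\bar s$ be the average of the points at which the $Q$ iterations started. Draw a fresh $y$ and return $\hat s_i=\lceil\bar s_i+y_i+\log_2(64N\lambda)\rceil$.

**Theorem 4.3.** *Let $\pi$ be $\lambda$-regular along $(\theta,0)$, and suppose Problem 3.4 has a feasible point of cost at most $C$. Algorithm 2 uses $O(n^3B^2\Lambda^2)$ probes and returns $\hat s\in\mathbb N^n$ with*
$$\mathrm{cost}(\hat s)\le C+\log_2(N\lambda)+8 .$$
*With probability at least $0.9$, the assignment $\pi+\hat s$ is $\varepsilon$-accurate.*

*Proof sketch.* The expected result of a probe is convex in $s$, however the errors interact. It vanishes at accurate assignments. Conversely, when it is small, the Poisson formula bounds the error on a smaller polydisc. Algorithm 2 runs projected SGD on a smoothed version of this function. See Appendix B.3. ∎

## 5 Limitations and Future Work

Our constants are too large to certify 8-bit training, and Algorithm 2 counts simulations in exact arithmetic. ReLU networks, including those studied by Lee et al. (2023), are covered only where no unit changes sign. Under (A), the radius $r$ on which regularity holds depends on the network, even though the extra mantissa bits do not. Regularity of a whole training run, which Theorem 4.3 needs when applied to one, is a stronger assumption than regularity of a forward pass.

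Theorem 3.5 concerns backpropagation, and shows that the two overhead terms are needed separately. We do not know whether their sum is needed. It is also open whether, for stochastic rounding, regularity can be assumed only with high probability and the $\log N$ in Theorem 4.3 can be removed.

## A Problem: Deferred Proofs

### A.1 Proof of Theorem 3.5

In both parts $\theta=0$, $w=1$, $u=2^{-m}\le1/4$ and $\nabla L(0)=0$. Since nothing underflows, $|\hat g|=|d_1|\ge|a_1|/2$.

**Part 1.** Let $K=2^{e-4}$ and
$$z_1=\theta,\qquad z_2=\tfrac43\exp(Kv_1),\qquad z_3=\exp(-Kv_1),\qquad z_4=v_2v_3 .$$
Entries 1 to 3 have format $\mathsf{fp}(e,m,2^{1-8K})$, whose largest number is at least $2^{8K-1}$. Entry 4 has format $\mathsf{fp}(2,m,1)$.

In every complex run $|v_1|\le3/2$, so $|z_2|$ and $|z_3|$ lie in $[2^{-3K},2^{3K}]$. They are in the normal range and suffer relative errors of at most $2u$. Hence $|z_4|\le3$ and
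$$|v_4-\tfrac43|\le\tfrac43\big((1+2u)^2-1\big)+4u\le16u=:\varepsilon .$$
As $\Omega_4<8$, (A) holds with $\lambda$ the least power of two that is at least $m+1$.

Now take any training formats, and let $\mu$ be the smaller of the mantissa lengths of $v_2$ and $d_3$. We have $v_1=0$ and $v_3=d_4=d_2=1$. The value $d_3=\mathrm{rnd}(\mathrm{rnd}(4/3))$ is a multiple of $2^{-\mu}$. Therefore $|a_1|=K|4/3-d_3|\ge K2^{-\mu}/3$. The requirement $|\hat g|\le16u$ forces $\mu\ge m+e-11$.

**Part 2.** Write $\lambda=2^{j+5}$ with $j\ge3$. In this part only, $\pi$ denotes the usual constant. Let $K=2^j\pi$ and
$$z_1=\theta,\qquad z_2=\tfrac43,\qquad z_3=\cos\big(K(v_1+2^m(v_2-\tfrac43))\big).$$
Entries 1 and 2 have format $\mathsf{fp}(2,m,1)$, and entry 3 has format $\mathsf{fp}(j+5,m,1)$. Real runs have error at most $\varepsilon:=4$. Complex runs have $|z_3|\le\exp(4K)\le2^{\lambda-2}\le\Omega_3<2^\lambda$, so (A) holds.

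If $v_2$ is stored with $\mu$ mantissa bits, then $v_2-4/3=q2^{-\mu}/3$ with $q\in\{\pm1,\pm2\}$. So
$$|a_1|=K\,\big|\sin(\pi q\,2^{j+m-\mu}/3)\big| .$$
The sine has modulus $\sqrt3/2$ if $\mu\le j+m$, and at least $\frac23 2^{j+m-\mu}$ otherwise. Thus $|\hat g|\ge2^j\min(1,2^{j+m-\mu})$. The requirement $|\hat g|\le4$ forces $\mu\ge m+2j-2=m+2\log_2\lambda-12$. ∎

### A.2 Proof of Theorem 3.6

There are constants $0<a<a'<1$ such that it is NP-hard to distinguish graphs on $V$ vertices with a vertex cover of size at most $aV$ from those whose covers all have size at least $a'V$ (Håstad, 2001).

Let $j=c_1\lceil\log_2V\rceil$ for a large integer constant $c_1$. Put $D=4^j$ and $\psi(y)=1-(1-y^2)^D$. On $[-1,1]$ we have $0\le\psi(y)\le\min(1,Dy^2)$.

For each vertex $x$, create an entry $z_x=1$ with format $\mathsf{fp}(2,1,1)$. Under $\pi+s$, the error $v_x-1$ ranges over $[-2^{-s_x},2^{-s_x}]$. The last entry is
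$$z_N=\sum_{\text{edges }xx'}\psi(v_x-1)\,\psi(v_{x'}-1),$$
with $m_N=3$, $\nu_N=1$ and $\Omega_N\ge V^2$. Each of the $N=V+1$ entries is its own tensor. Set $\varepsilon=1/3$, $B=j+\lceil\log_2V\rceil+2$ and $C=aB$. The instance has polynomial size, has $L=0$, and satisfies (P) with $\lambda=8D$.

Giving $B$ bits to the vertices of a cover makes $z_N\le1/16$. Then $|v_N|\le\frac98\cdot\frac1{16}+\frac18<\varepsilon$. So a cover of size at most $aV$ gives a feasible point of cost at most $C$.

Conversely, suppose both endpoints of an edge have $s_x\le j$. Errors of $2^{-j}$ at both make $z_N\ge(1-\exp(-1))^2>\varepsilon$. So for every accurate $s$, the vertices with $s_x>j$ form a cover. If all covers have size at least $a'V$, the cost is at least $a'jV/(V+1)$.

For large $c_1$ and $V$, this exceeds $C$ by more than $(a'-a)j/2$, while $\log_2(N\lambda)\le3j$. Take $c_0=(a'-a)/6$. ∎

## B Algorithm: Deferred Proofs

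### B.1 Proof of Theorem 4.1

Let $\rho=1/(2\lambda)$. A function is *holomorphic on a closed disc* if it is holomorphic on a neighborhood of it. In the estimates of this subsection, $\pi$ denotes the usual constant.

**Lemma B.1.** *Under the hypotheses of Theorem 4.1, let $t\in\mathbb C$ satisfy $|t|\le\rho$.*

1. *Every run at $\theta+tw$ with complex errors bounded by $\rho u$ is defined and has $|z_k|\le2\Omega_k$ for all $k$.*
2. *For $0<\tau\le1$, every complex error process bounded by $\tau\rho u$ gives $\|v_N-L(\theta+tw)\|\le2\tau\varepsilon$.*

*Proof.* Take errors bounded by $\rho u$. Replace each of the numbers $x=t,\delta_k,\alpha_k$ by $x(\zeta)=\operatorname{Re}x+\zeta\operatorname{Im}x$. The given run corresponds to $\zeta=\mathrm i$.

Let $R=(\rho^{-2}-1)^{1/2}\ge\sqrt3\lambda$. For $|\zeta|\le R$, Cauchy–Schwarz gives $|x(\zeta)|\le|x|/\rho$. So $|t(\zeta)|\le1$, and the errors are bounded by $u$. For real $\zeta$, a complex error process becomes a real one, since real and imaginary parts inherit zero conditional means. Hence
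$$E(\zeta)=v_N(\zeta)-L(\theta+t(\zeta)w)$$
satisfies $\|E\|\le\varepsilon$ on $[-R,R]$. The function $E$ is holomorphic with values in a finite-dimensional Hilbert space, so $\log\|E\|$ is subharmonic.

We use two classical bounds (Ransford, 1995). Under (P), we use Bernstein's lemma. A polynomial of degree at most $\lambda$ that is bounded by $M$ on $[-R,R]$ is bounded at $\mathrm i$ by
$$M\big(R^{-1}+\sqrt{1+R^{-2}}\big)^\lambda\le M\exp(\lambda/R)\le2M .$$
Applied to $z_k(\zeta)$, this proves claim 1. Applied to the linear functionals of $E$, it gives $\|E(\mathrm i)\|\le2\varepsilon$.

Under (A), claim 1 is immediate, and $\|E\|\le4\Omega_N\le2^\lambda\varepsilon$ for $|\zeta|\le R$. In the upper half-disc of radius $R$, the semicircle has harmonic measure $\frac4\pi\arctan(1/R)\le1/\lambda$ at $\mathrm i$. The two-constants theorem gives $\|E(\mathrm i)\|\le\varepsilon(2^\lambda)^{1/\lambda}=2\varepsilon$.

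This proves claim 2 for $\tau=1$. For general $\tau$, multiply all errors by $\zeta/\tau$ with $|\zeta|\le1$. The resulting error in the loss is holomorphic in $\zeta$, has norm at most $2\varepsilon$, and vanishes at $0$. Apply the Schwarz lemma at $\zeta=\tau$. ∎

Now set
$$\bar w=\rho w,\qquad \bar u_k=\frac{\rho^2u_k}{4},\qquad u_k'=2^{-m_k'}=\frac{\bar u_k}{2^{\kappa_k+1}},\qquad \Gamma_k=\frac{\bar u_k\nu_k}{8}.$$
Lemma B.1 with $\tau=\rho/4$ shows that, for $|t|\le1$ and complex error processes bounded by $\bar u$,
$$\|v_N-L(\theta+t\bar w)\|\le\rho\varepsilon/2 .\tag{2}$$

From here on, $z_k$ and $v_k$ denote the actual forward pass at $\theta$ in the new formats. By (1), regularity and induction on $k$, it does not overflow. Its errors $\xi_k=v_k-z_k$ satisfy $|\xi_k|\le u_k'\max(|z_k|,\nu_k)$.

For numbers $|\eta_k|\le u_k'$ and $|\gamma_k|\le\Gamma_k$, define perturbed tangents by
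$$\dot z_k=\langle\nabla_\theta\varphi_k,\bar w\rangle+\sum_{j<k}\frac{\partial\varphi_k}{\partial v_j}\dot v_j,\qquad \dot v_k=(1+\eta_k)\dot z_k+\gamma_k .\tag{3}$$
The $\eta_k$ will represent backward rounding errors, and the $\gamma_k$ will be used to bound backward values.

**Lemma B.2.** *In the worst-case mode, let $\eta_k$ and $\gamma_k$ be arbitrary within these bounds. In the stochastic mode, let $\eta_k=\pm u_k'$ and $\gamma_k=\pm\Gamma_k$, with fair signs independent of each other and of the forward pass. Then $|\dot z_k|\le2\Omega_k$ for all $k$, and*
$$\|\dot v_N-\langle\nabla L(\theta),\bar w\rangle\|\le\rho\varepsilon/2 .$$

*Proof.* For each outcome, we construct functions $V_1,\dots,V_N$, holomorphic on the closed unit disc, such that:

- (i) $V_k(0)=v_k$ and $V_k'(0)=\dot v_k$;
- (ii) for each $|t|=1$, the values $V_1(t),\dots,V_k(t)$ are the first $k$ steps of a run at $\theta+t\bar w$ with errors bounded by $\bar u$.

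Suppose $V_1,\dots,V_{k-1}$ have been constructed.

**The value before rounding.** For $|t|=1$, complete the run in (ii) with zero errors. By Lemma B.1, the point $(\theta+t\bar w,V_1(t),\dots,V_{k-1}(t))$ lies in $U_k$. For $|t|<1$, the Poisson formula writes this point as an average of its boundary values, so it lies in the convex set $U_k$ too. Thus
$$Z(t)=\varphi_k(\theta+t\bar w,V_1(t),\dots,V_{k-1}(t))$$
is holomorphic on the closed disc. By (i), $Z(0)=z_k$ and $Z'(0)=\dot z_k$. Lemma B.1 gives $|Z|\le2\Omega_k$ on the circle, so $|\dot z_k|\le2\Omega_k$ by Cauchy's estimate.

**The outer function.** On the circle, let $h=\ln(\omega_k(Z)/\nu_k)$. This function is real-analytic and satisfies
$$0\le h\le\tfrac12\ln\big(1+4^{2^{e_k}}\big)\le0.7\cdot2^{e_k}.$$
Let $\hat h_j$ be its Fourier coefficients, and put
$$O(t)=\nu_k\exp\Big(\hat h_0+2\sum_{j\ge1}\hat h_jt^j\Big).$$
Then $O$ is holomorphic and zero-free on the closed disc, $O(0)>0$, and $|O|=\omega_k(Z)$ on the circle. These properties determine $O$ uniquely.

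Let $J=|O'(0)|/O(0)$. We claim that
$$1+J\le\tfrac78\,2^{\kappa_k}.\tag{4}$$
For a suitable phase $\phi_0$,
$$J=2|\hat h_1|=\frac1\pi\int_0^{2\pi}h\cos(\phi-\phi_0)\,d\phi\le\frac2\pi\max h\le0.45\cdot2^{e_k}.$$
Since $e_k\ge2$, this proves (4) when $\kappa_k=e_k$.

Under (P), we also maintain that each $V_j$ is a polynomial of degree at most $\deg v_j$. Then $Z$ is a polynomial of degree at most $\deg z_k\le\lambda$. By the Fejér–Riesz theorem applied to $|Z|^2+\nu_k^2$, so is $O$. Its roots lie outside the disc, so $J\le\lambda$. This proves (4) when $2^{\kappa_k}=4\lambda$.

The functions $W=Z/O$ and $\nu_k/O$ have modulus at most 1 on the circle, and hence on the disc. Also $|W'(0)|\le1$. Using $Z'=O'W+OW'$, we obtain
$$\max(|z_k|,\nu_k)\le O(0),\qquad|\dot z_k|\le(1+J)\,O(0).\tag{5}$$

**The value after rounding.** Define
$$V_k(t)=Z(t)+(\xi_k+c_kt)\frac{O(t)}{O(0)},\qquad c_k=\eta_k\dot z_k+\gamma_k-\xi_k\frac{O'(0)}{O(0)} .$$
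Evaluating and differentiating at $0$ gives (i). Under (P), $V_k$ has degree at most $\deg z_k+1=\deg v_k$. For $|t|=1$, (5) and (4) give
$$\frac{|V_k(t)-Z(t)|}{\omega_k(Z(t))}\le\frac{|\xi_k|+|c_k|}{O(0)}\le2(1+J)u_k'+\frac{\Gamma_k}{\nu_k}\le\frac78\bar u_k+\frac18\bar u_k=\bar u_k .$$
Defining $\delta_k(t)$ and $\alpha_k(t)$ by (1) gives (ii). This completes the construction.

**Cauchy's estimate.** In the stochastic mode, let $\mathcal F_k$ be generated by $(\xi_j,\eta_j,\gamma_j)_{j\le k}$. The functions $Z$ and $O$ of step $k$ are $\mathcal F_{k-1}$-measurable. So $\delta_k(t)$ and $\alpha_k(t)$ are linear in $(\xi_k,\eta_k,\gamma_k)$ with $\mathcal F_{k-1}$-measurable coefficients, and have conditional mean zero.

In both modes, the errors at each fixed $|t|=1$ therefore form an error process. By (2), the holomorphic function $H(t)=V_N(t)-L(\theta+t\bar w)$ has $\|H(t)\|\le\rho\varepsilon/2$ on the circle. Cauchy's formula and Minkowski's inequality give $\|H'(0)\|\le\rho\varepsilon/2$, which is the claim. ∎

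We now turn to the backward pass. We first run it with formats that have no largest number, and afterwards bound the values that occur.

Consider any backward recursion of the form
$$d_k=(1+\eta_k)a_k+\beta_k,\qquad|\eta_k|\le u_k',\qquad|\beta_k|\le u_k'\nu_k^*\le\frac{\rho\varepsilon}{4N\Omega_k},\tag{6}$$
and let $g$ be the resulting gradient. Use the same $\eta_k$ in (3). Multiplying the first equation of (3) by $d_k$ and summing over $k$ gives
$$\sum_kd_k\dot z_k=\langle g,\bar w\rangle+\sum_{k<N}a_k\dot v_k .$$
On the other hand, $d_k\dot z_k=a_k(\dot v_k-\gamma_k)+\beta_k\dot z_k$. Since $a_N=1$, it follows that
$$\langle g,\bar w\rangle+\sum_k\gamma_ka_k=\dot v_N+\sum_k\beta_k\dot z_k .$$
By (6) and Lemma B.2, the last sum has modulus at most $\rho\varepsilon/2$. So, for $\eta_k$ and $\gamma_k$ as in that lemma,
$$\Big\|\langle g-\nabla L(\theta),\bar w\rangle+\sum_k\gamma_ka_k\Big\|\le\rho\varepsilon .\tag{7}$$

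Let $\Omega_k^*$ be the largest number of the backward format. Algorithm 1 ensures that
$$\frac{\Omega_k^*}{\nu_k^*}\ge2^{2^{e_k^*}-2}\ge\frac{8N\Omega_k}{p\,\nu_k},\qquad \nu_k^*\ge\frac{\varepsilon}{16\lambda N\Omega_ku_k'} .$$
Since $u_k'=u_k/(32\lambda^22^{\kappa_k})$ and $\kappa_k\ge2$, we get
$$\Omega_k^*\ge\frac{64\lambda\varepsilon}{p\,u_k\nu_k}=\frac{\rho\varepsilon}{p\,\Gamma_k}.\tag{8}$$

**Proof of Part 1.** The actual backward pass has the form (6). Choose the signs of $\gamma_k=\pm\Gamma_k$ so that all terms in (7) have the same sign. Then
$$\rho\,|\langle g-\nabla L(\theta),w\rangle|+\sum_k\Gamma_k|a_k|\le\rho\varepsilon .$$
This gives the error bound. With (8), it also gives $|a_k|\le\Omega_k^*$ for all $k$. So nothing overflows and $\hat g=g$.

**Proof of Part 2.** The backward rounding errors are generated in the opposite order to the filtration of Lemma B.2. We therefore compare stochastic rounding with a *surrogate*. This is the recursion (6) with $\eta_k=\pm u_k'$ and $\beta_k=\pm u_k'\nu_k^*$, where all signs are fair and independent of everything else.

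For the surrogate, the $\gamma_k$ are independent of $g$ and of all $a_k$. Expanding the square in (7) gives
$$\rho^2\,\mathbb E\langle g-\nabla L(\theta),w\rangle^2+\sum_k\Gamma_k^2\,\mathbb Ea_k^2\le\rho^2\varepsilon^2 .\tag{9}$$

We show that every term on the left is at most as large for stochastic rounding. Condition on the forward pass, and let $x_k=d_k-a_k$. Both recursions satisfy
$$a_k=a_k^0+\sum_{l>k}M_{kl}x_l,\qquad\langle g-\nabla L(\theta),w\rangle=X^0+\sum_lM_lx_l ,$$
with the same deterministic coefficients. In both, $x_N,\dots,x_1$ are martingale differences. Hence
$$\mathbb Ea_k^2=(a_k^0)^2+\sum_{l>k}M_{kl}^2\,\mathbb Ex_l^2,\qquad\mathbb E\langle g-\nabla L(\theta),w\rangle^2=(X^0)^2+\sum_lM_l^2\,\mathbb Ex_l^2 .$$
Stochastic rounding satisfies $\mathbb Ex_k^2\le(u_k')^2\big(\mathbb Ea_k^2+(\nu_k^*)^2\big)$, and the surrogate satisfies this with equality. By downward induction on $k$, each of these second moments is at most its surrogate value.

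So (9) holds for stochastic rounding, with $g=\tilde g$. Its first term gives the error bound. By (8), (9) and Markov's inequality,
$$\Pr\big[\exists k:|a_k|>\Omega_k^*\big]\le\sum_k\frac{p^2\,\Gamma_k^2\,\mathbb Ea_k^2}{\rho^2\varepsilon^2}\le p^2\le p .$$
Outside this event, nothing overflows and $\hat g=\tilde g$. ∎

### B.2 Proof of Corollary 4.2

Condition on the iterate $\theta$. Theorem 4.1, applied in all directions of length $r$, shows that the computed gradient has mean $\nabla F+b$ with $\|b\|_2\le\varepsilon/r$. Its root-mean-square distance from the exact minibatch gradient is at most $\sigma'$. In the stochastic mode, this follows by summing over the $P$ coordinate directions. Its variance is therefore at most $(\sigma+\sigma')^2$.

By smoothness and $hS\le1$, the next iterate $\theta^+$ satisfies
$$\mathbb EF(\theta^+)-F(\theta)\le-h\langle\nabla F,\nabla F+b\rangle+\frac h2\|\nabla F+b\|_2^2+\frac{Sh^2}{2}(\sigma+\sigma')^2 .$$
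The first two terms on the right sum to $\frac h2(\|b\|_2^2-\|\nabla F\|_2^2)$. Summing over the $T$ steps proves the bound. The probability statement is a union bound. ∎

### B.3 Proof of Theorem 4.3

View $E=v_N-L(\theta)$ and $\ell$ as functions of the $2N$ errors. Let $\mathbb D(s)$ be the closed polydisc with radii $r_k(s)$. Claim 1 of Lemma B.1 uses only regularity. It shows that $E$ is holomorphic near $\mathbb D(0)$, with $|E|\le6\Omega_N$ on it. Hence $\ell$ is continuous and plurisubharmonic, with values in $[0,\Lambda]$ on $\mathbb D(0)$. Let $\Phi(s)$ be the expected result of a probe at $s$.

**Claim 1: $\Phi$ is convex.** Write the errors as exponentials of complex variables, and average $\ell$ over imaginary translations. The result is plurisubharmonic and independent of the imaginary parts, so it is convex in the real parts. Those are affine functions of $s$.

**Claim 2: if $\pi+s^*$ is $\varepsilon$-accurate, then $\Phi(s)=0$ for all $s\ge s^*$.** The proof of Lemma B.1 applies with the error bounds of $\pi+s^*$ and the same $\Omega_k$ and $\lambda$. It gives $|E|\le2\varepsilon$ on $\mathbb D(s^*)$.

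**Claim 3: if $\Phi(s)\le1/4$, then $\pi+\lceil s+\log_2(64N\lambda)\rceil$ is $\varepsilon$-accurate.** At any point of $\frac1{8N}\mathbb D(s)$, the product Poisson kernel is at most
$$\Big(\frac{8N+1}{8N-1}\Big)^{2N}\le2 .$$
Since $\ell$ is nonnegative and subharmonic in each variable, $\ell\le2\Phi(s)\le1/2$ at such a point. So $|E|\le4\varepsilon$ on $\frac1{8N}\mathbb D(s)$. As $E(0)=0$, the Schwarz lemma on complex lines gives $|E|\le\varepsilon$ on $\frac1{32N}\mathbb D(s)$. This polydisc contains all errors allowed by the stated assignment.

Now let $\Psi(s)=\mathbb E_y\Phi(s+y)$, with $y$ uniform on $[0,1]^n$. By Claims 1 and 2, $\Psi$ is convex and its minimum on $\mathcal K$ is $0$. By the fundamental theorem of calculus, the vector $G$ in Algorithm 2 is an unbiased estimate of $\nabla\Psi(s)$. It has norm at most $\Lambda\sqrt n$, and $\mathcal K$ has diameter at most $B\sqrt n$.

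For projected SGD with this step size, the expected suboptimality of the average iterate is at most the product of these two bounds divided by $\sqrt Q$ (Nemirovski et al., 2009). So
$$\mathbb E\,\Phi(\bar s+y)=\mathbb E\,\Psi(\bar s)\le\frac{nB\Lambda}{\sqrt Q}\le\frac1{40}.$$
By Markov's inequality, $\Phi(\bar s+y)\le1/4$ with probability at least $0.9$. In that case Claim 3 shows that $\pi+\hat s$ is $\varepsilon$-accurate. Finally,
$$\mathrm{cost}(\hat s)\le C+1+\log_2(64N\lambda)+1=C+\log_2(N\lambda)+8,$$
and the algorithm makes $2nQ=O(n^3B^2\Lambda^2)$ probes. ∎
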